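# Lower bounds for the normalized empirical process which hold for every sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the normalized empirical process $\nu_n$ over a separable class $\mathfrak F$ of functions bounded by 1. Yukich obtained exponential bounds for $\sup_{\mathfrak F}|\nu_n|$ when the logarithm of the covering number is $O(\delta^{-p})$, $p<2$. For $p>2$ he gave a convex class on which the supremum diverges whatever the sample. We determine how far this example can be pushed. For every nonincreasing bound $\Phi\ge2$ on the covering numbers we construct one class on which the supremum exceeds a truncated entropy integral, for all $n$ and all samples. The order is exact if $\delta^a\Phi(\delta)$ is nonincreasing for some $a>2$; at $p=2$ it is $\log n$. No convex class can do this at $p=2$. For convex symmetric classes we prove a sharp inequality: if every quadrature formula with $n$ nodes has error at least $q$, then $n+1$ random points of $X\times[0,1]$ lie on the graph of a member of the class with probability at least $q^{n+1}$.

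*Key words and phrases:* empirical measure, entropy, bracketing, quadrature, convex class.

## § 1. Introduction

Throughout, $\mathfrak F$ is a nonempty class of measurable functions $f$ with $|f|\le1$ on a probability space $(X,\mathfrak A,P)$. We assume that it is *separable*: each member is the pointwise limit of a sequence from a fixed countable subclass. Write $Pf:=\int f\,dP$ and $\|\mu\|_{\mathfrak F}:=\sup_{\mathfrak F}|\int f\,d\mu|$. The variables $\xi_1,\xi_2,\dots$ are independent with law $P$, their empirical measures are $P_n$, and $\nu_n:=n^{1/2}(P_n-P)$.

As in Pollard [15] and Yukich [22], $N(\delta,\mathfrak F)$ is the least $m$ such that, for each nonempty finite $S\subset X$, some $f_1,\dots,f_m\in\mathfrak F$ satisfy
$$\min_i\sum_{x\in S}(f(x)-f_i(x))^2<\delta^2|S|\qquad\text{for all } f\in\mathfrak F.$$
It is at most $N(\delta,\mathfrak F,\sup)$, the least number of open sup-norm balls of radius $\delta$, centred in $\mathfrak F$, which cover $\mathfrak F$. We compare these entropies with the following quantities.

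**Definition.** Let $D_n=D_n(\mathfrak F,P)$ be the infimum of $\|\nu_n\|_{\mathfrak F}$ over all samples in $X^n$. Let
$$q_n=q_n(\mathfrak F,P):=\inf\Big\{\Big\|P-\sum_{i=1}^n w_i\delta_{x_i}\Big\|_{\mathfrak F}:\ x_i\in X,\ w_i\in\mathbf R\Big\},$$
and define $q_n^+$ likewise with $w_i\ge0$. Thus $q_n\le q_n^+\le n^{-1/2}D_n$.

Suppose that, for some $C\ge1$ and $p>0$,
$$N(\delta,\mathfrak F)\le\exp(C\delta^{-p}),\qquad 0<\delta\le1.\tag{1}$$
For $p<2$, Theorem 1 of [22] gives $\|\nu_n\|_{\mathfrak F}$ a Gaussian tail, uniformly in $n$. Example 2.1 of [22] shows that $p>2$ is not allowed, and it does so in an unusually strong way. By Bakhvalov's theorem [1], the Hölder class of order $1/p$ has $D_n\ge cn^{1/2-1/p}$, so that *every* sample fails.

Can this happen at the critical exponent? And for $p<2$, by how much can a well-chosen sample improve on the bound of [22]? Theorems 1 and 2 answer both questions. For convex classes the answers are different, and follow from Theorem 4.

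General upper bounds for integration errors in terms of entropy have been obtained from random samples [9], [20]. Partial colourings remove the coarse scales from Dudley's integral; see Matoušek [11] for set systems, Mendelson [12] for functions, and [16] for the passage from colourings to samples. Our upper bounds in Theorem 2 and Corollary 6 are close to what those methods give, and serve to show that the examples are optimal. The earlier lower bounds known to us concern particular classes [1], [11], [21], finite classes [16], or hereditary discrepancy [12].

Novak [14] bounded $q_n$ by twice the Kolmogorov width in the sup norm; see [13] for recent work on positive weights. In [5], hereditary discrepancy is estimated up to a logarithm by volumes, taking the worst of all sets of coordinates. Theorem 4 uses only an average under the given $P$, in a single dimension, and has the best constant for real weights. Theorems 1 and 4 are the main new results.

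We state the results in § 2, prove Theorem 1 in § 3 and Theorem 4 in § 4, and derive the upper bounds in § 5. The letter $K$ denotes constants which depend only on their subscripts and may change from line to line.

## § 2. Bounds for every sample: the main theorems

For a nonincreasing function $\Phi:(0,1]\to[2,\infty)$ and $t\ge1$, put
$$J(t)=J_\Phi(t):=\int_0^1\min\Big\{t,\ \log_+\frac{\Phi(\delta)}t\Big\}^{1/2}d\delta .$$

**THEOREM 1.** *There is an absolute constant $\kappa\ge1$ with the following property. For every such $\Phi$ there is a countable class $\mathfrak F$ of step functions on $[0,1)$, with envelope 1, such that $N(\delta,\mathfrak F,\sup)\le\Phi(\delta)$ for $0<\delta\le1$ and, $P$ being Lebesgue measure,*
$$D_n\ \ge\ n^{1/2}q_n\ \ge\ \kappa^{-1}J(\kappa n)\qquad\text{for all } n\ge1.$$

**THEOREM 2.** *Suppose that $\delta^a\Phi(\delta)$ is nonincreasing for some $a>0$, and that $N(\delta,\mathfrak F)\le\Phi(\delta)$ for $0<\delta\le1$. Then $n^{1/2}q_n^+\le K_aJ(n)$ for all $P$ and $n\ge1$. If $a>2$, then also $D_n\le K_aJ(n)$.*

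**Remark.** The two bounds match. The growth condition gives $L\Phi(\delta)\le\Phi(L^{-1/a}\delta)$ for $L\ge1$. A change of variable then yields
$$J_{L\Phi}(t)\le L^{1/a}J_\Phi(t),\qquad J_\Phi(t)\le J_{L\Phi}(Lt)\le L^{1/a}J_\Phi(Lt).\tag{2}$$

**COROLLARY 3.** *Fix $C\ge1$ and $p>0$. As $n\to\infty$, the supremum of $D_n$ over all probability spaces and all classes satisfying (1) has the exact order*
$$(\log n)^{1/2-1/p}\quad(p<2),\qquad\log n\quad(p=2),\qquad n^{1/2-1/p}\quad(p>2).$$
*The same holds for $n^{1/2}q_n$. One class, which satisfies (1) in the sup norm, attains this order for all large $n$.*

*Proof.* Take $\Phi(\delta)=\exp(C\delta^{-p})$. The integrand of $J(n)$ is at most $\min(n,C\delta^{-p})^{1/2}$. It vanishes when $C\delta^{-p}\le\log n$, and is at least half of that bound when $C\delta^{-p}\ge2\log n$. Integration gives the three orders. In applying Theorem 2 we may enlarge $C$ so that $Cp\ge3$, and take $a=3$. ∎

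Thus, for some class satisfying the hypothesis of [22, Theorem 1], no choice of points or weights gains more than a power of $\log n$. Divergence for every sample occurs at $p=2$, and even a little below: $\log\Phi(\delta)=(\delta\log(e/\delta))^{-2}$ gives $J(n)\asymp\log\log n$.

We turn to convex classes. For $x\in X^k$ let $\mathfrak F|_x:=\{(f(x_1),\dots,f(x_k)):f\in\mathfrak F\}$, and put
$$v_k=v_k(\mathfrak F,P):=\int\operatorname{vol}_k\big(\mathfrak F|_x\cap[0,1]^k\big)\,dP^k(x).$$
This is the probability that some member of $\mathfrak F$ takes, at $\xi_1,\dots,\xi_k$, values drawn independently and uniformly from $[0,1]$.

**THEOREM 4.** *Let $\mathfrak F$ be convex and symmetric. Then for every $P$ and $n\ge1$,*
$$\text{(a)}\quad v_{n+1}\ge q_n^{\,n+1},\qquad\qquad\text{(b)}\quad v_{n+1}\ge(q_n^+/4)^{n+1}.$$

This gives lower bounds for entropies which depend on $P$, including the random $L^1$ entropy of [22, § 4]. Let $N_{[\,]}(\delta)$ be the least number of brackets $[l,u]$, with $l\le u$ measurable and $P(u-l)\le\delta$, needed to cover $\mathfrak F$.

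**COROLLARY 5.** *Let $\mathfrak F$ be convex and symmetric, $n\ge1$ and $\delta>0$. Then*
$$N_{[\,]}(\delta)\ge(q_n/\delta)^{n+1}.$$
*If, outside an event of probability $\beta$, the class is covered by $m$ balls of radius $\delta$ in $L^1(P_{n+1})$, then*
$$m(2e\delta)^{n+1}+\beta\ge q_n^{\,n+1}.$$
*Both statements also hold with $q_n^+/4$ in place of $q_n$.*

*Proof.* Let $k=n+1$. A bracket contributes at most $E\prod_{i\le k}(u-l)(\xi_i)\le\delta^k$ to $v_k$. A ball has volume at most $(2k\delta)^k/k!\le(2e\delta)^k$. ∎

**COROLLARY 6.** *If $\mathfrak F$ is convex and satisfies (1) with $p>1$, then $D_n\le K_{C,p}\,n^{1/2-1/p}$ for all $P$ and $n\ge1$.*

So the Hölder example of [22] has the largest possible order among convex classes. At $p=2$, every convex class has bounded $D_n$.

**EXAMPLE 2.1.** Equality can hold in Theorem 4(a) for each $n$. Let $P$ be uniform on $k=n+1$ points and $\mathfrak F:=\{f:\sum_x|f(x)|\le1\}$. A formula with $n$ nodes misses a point, so $q_n=1/k$. The sample points are distinct with probability $k!/k^k$, and the volume is then $1/k!$. Hence $v_k=k^{-k}$. We do not know whether the factor 4 in (b) can be removed.

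**EXAMPLE 2.2.** By Corollary 5, a convex symmetric class with $\log N_{[\,]}(\delta)\le C\delta^{-p}$ for $0<\delta\le1$ satisfies
$$q_n^+\le4e^C(n+1)^{-1/p}.\tag{3}$$
Let $X=\{1,2,\dots\}$, let $P\{j\}$ be proportional to $j^{-s}$ with $s=1+1/p$, and let $\mathfrak F$ consist of all functions bounded by 1. At each $j\le k$, cut $[-1,1]$ into $\lceil(k/j)^s\rceil$ equal parts. This gives $e^{O(k)}$ brackets of size $O(k^{-1/p})$, so (3) applies. Its order is attained, since $q_n=\sum_{j>n}P\{j\}$.

Here $N(\delta,\mathfrak F)=\infty$ for small $\delta$, and $\sup_Qq_n(\mathfrak F,Q)=1$. Thus (3) is not a consequence of any bound uniform in the measure. It also needs unequal weights. Whenever $P\{j\}\le1/(2n)$ we have $|P_n\{j\}-P\{j\}|\ge P\{j\}$, so $\|P_n-P\|_{\mathfrak F}\ge c_pn^{-1/(p+1)}$ for every sample.

## § 3. Proof of Theorem 1

We add sets of random sign vectors, one set for each scale. Sums over scales are familiar from the study of the entropy of convex hulls, where the three orders of Corollary 3 also appear [4], [6]. The averaging and net argument below is the empirical method of [3].

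We use Kahane's inequality with Kwapień's constant [10, § 4.3]: if $Y$ is a seminorm of a finite sum $\sum\varepsilon_ju_j$ of fixed vectors with independent uniform signs, then $(EY^r)^{1/r}\le K\sqrt r\,EY$ for all $r\ge1$.

**LEMMA 3.1.** *There is an absolute positive integer $M$ with the following property. Let $k=2^\ell$ and $a_0,\dots,a_\ell\ge0$. Then there are sets $R_i^s\subset\{-1,1\}^k$, for $0\le i\le\ell$ and $1\le s\le Mk$, with $|R_i^s|\le2^{5\cdot2^i}$, such that*
$$T:=\bigcup_s\,(a_0R_0^s+\dots+a_\ell R_\ell^s)$$
*satisfies*
$$\max_{y\in T}\langle y,z\rangle\ge\frac18\|z\|_1\sum_{i=0}^\ell a_i(2^i/k)^{1/2}\qquad\text{for all } z\in\mathbf R^k.$$

*Proof.* We may assume that some $a_i$ is positive. Independently for each $i$, let $R_i$ consist of $16^{2^i}$ independent uniform sign vectors and their negatives. Consider the random seminorm
$$h(z):=\sum_ia_i\max_{\varepsilon\in R_i}\langle\varepsilon,z\rangle.$$

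Fix $z$ and $b=2^i$, and split the coordinates into $b$ blocks of size $k/b$. For a uniform sign vector $\varepsilon$ and a block $B$, we have $E\langle\varepsilon,z_B\rangle^4\le3\|z_B\|_2^4$. The Paley–Zygmund inequality and symmetry give
$$\Pr\{\langle\varepsilon,z_B\rangle\ge\tfrac12\|z_B\|_2\}\ge3/32>1/16.$$
The blocks are independent, and $\sum_B\|z_B\|_2\ge(b/k)^{1/2}\|z\|_1$. Hence $\langle\varepsilon,z\rangle\ge\frac12(b/k)^{1/2}\|z\|_1$ with probability at least $16^{-b}$. Some member of $R_i$ has this property with probability at least $1-e^{-1}>1/2$. Therefore
$$\|z\|_*:=Eh(z)\ge\frac14\|z\|_1\sum_ia_i(2^i/k)^{1/2}.\tag{4}$$
In particular, $\|\cdot\|_*$ is a norm.

Take $Mk$ independent copies $(R_i^s)_i$ of these sets, with seminorms $h_s$, and let $\bar h$ be the average of the $h_s$. If $\|z\|_*=1$, Kahane's inequality shows that $h(z)$ is subgaussian with an absolute constant. So for an absolute $c>0$,
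$$\Pr\{|\bar h(z)-1|>1/10\}\le2e^{-cMk}.$$
The unit sphere of $\|\cdot\|_*$ has a $1/10$-net of at most $21^k$ points. For $M$ large enough, some outcome has $9/10\le\bar h\le11/10$ on the net.

The maximum $H$ of $\bar h$ on the sphere then satisfies $H\le11/10+H/10$, so $H\le11/9$. Thus $\bar h\ge9/10-H/10>1/2$ on the sphere. Since $\max_T\langle y,z\rangle=\max_sh_s(z)\ge\bar h(z)$, the lemma follows from (4). ∎

*Proof of Theorem 1.* For each $k=2^\ell$, $\ell\ge1$, define
$$\delta_i:=\sup\{\delta\in(0,1]:\Phi(\delta)\ge8Mk\,2^{20\cdot2^i}\},\qquad0\le i\le\ell,$$
with $\sup\emptyset:=0$ and $\delta_{\ell+1}:=0$. Apply Lemma 3.1 with $a_i:=(\delta_i-\delta_{i+1})/3$. Regard the resulting set as a class $T_k$ of functions constant on each of $k$ equal subintervals of $[0,1)$. Its members are bounded by $\delta_0/3$. Let $\mathfrak F$ consist of the constants 0 and 1 and of all the $T_k$.

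*The entropy.* Fix $\delta\in(0,1]$ and consider one value of $k$. If $\delta_0\le\delta$, the ball about 0 covers $T_k$. Otherwise choose $r$ with $\delta_{r+1}\le\delta<\delta_r$, so that $\Phi(\delta)\ge8Mk\,2^{20\cdot2^r}$. Two members with the same $s$ and the same summands of indices $0,\dots,r$ differ by at most $2\delta_{r+1}/3<\delta$. Hence $T_k$ is covered by at most
$$Mk\,2^{10\cdot2^r}\le(Mk\,\Phi(\delta)/8)^{1/2}$$
balls centred in $T_k$.

The second case occurs only for $k\le\Phi(\delta)/(8M)$. Summing over these powers of two gives at most $\Phi(\delta)/2$ balls. If the case occurs at all, then $\Phi(\delta)\ge4$, and $2+\Phi(\delta)/2\le\Phi(\delta)$ balls cover $\mathfrak F$. If it does not, two balls suffice.

*The lower bound.* Given $n$, take $k=2^\ell$ with $2n\le k<4n$. Put $\kappa:=2^{25}M$ and $t:=\kappa n$, so that $t\ge8Mk\,2^{20}$. Let
$$\psi(\delta):=t^{-1}\min\{t,\log_+(\Phi(\delta)/t)\}.$$
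For $\delta>\delta_0$ we have $\Phi(\delta)<t$ and $\psi(\delta)=0$. For $\delta_{r+1}<\delta<\delta_r$ we have $\psi(\delta)\le2^r/k$. Indeed, this is trivial if $r=\ell$, while for $r<\ell$ we have $\log(\Phi(\delta)/t)\le40\cdot2^r$ and $t\ge40k$. Consequently
$$t^{-1/2}J(t)=\int_0^1\psi^{1/2}\,d\delta\le3\sum_ia_i(2^i/k)^{1/2}.$$

Let $\mu=\sum_{i\le n}w_i\delta_{x_i}$, and let $z\in\mathbf R^k$ list the masses which $P-\mu$ gives to the $k$ intervals. At least half of the intervals contain no $x_i$, so $\|z\|_1\ge1/2$. Lemma 3.1 gives
$$\|P-\mu\|_{\mathfrak F}\ge\frac{J(\kappa n)}{48(\kappa n)^{1/2}}.$$
As $48\kappa^{1/2}\le\kappa$, the theorem follows. ∎

## § 4. Proof of Theorem 4

For (a) we move a graph through $X\times(0,1]$ and pin it at each random point that it meets. The count of swept area is of the kind used for stopping sets [23]. For (b) we maximize $Pf$ below the random points, as in boundary estimation [17], and use the exchangeability argument of the sampling lemma [7].

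Put $k:=n+1$. Let $f_1,f_2,\dots$ enumerate the countable subclass, and set
$$\mathfrak F_r:=\Big\{\sum_{l\le r}t_lf_l:\ \sum_{l\le r}|t_l|\le1\Big\},\qquad\mathfrak F_\infty:=\bigcup_r\mathfrak F_r\subset\mathfrak F.$$
By dominated convergence, $\|\mu\|_{\mathfrak F_\infty}=\|\mu\|_{\mathfrak F}$ for every finite signed measure $\mu$. The convex sets $\mathfrak F_r|_x$ increase to a dense subset of $\mathfrak F|_x$, so the integrand defining $v_k$ is measurable.

We shall twice choose a coefficient vector $(t_l)$ as the point of least Euclidean norm in a polytope. This point is a semialgebraic, hence Borel, function of the numbers defining the polytope.

The next lemma is the classical duality of Smolyak and Bakhvalov.

**LEMMA 4.1.** *Let $0<q<q_n$. For $0\le j\le n$ and $x_1,\dots,x_j\in X$ there is $\phi_{x_1\dots x_j}\in\mathfrak F$ which vanishes at $x_1,\dots,x_j$ and satisfies $P\phi_{x_1\dots x_j}\ge q$. It can be chosen so that $\phi_{x_1\dots x_j}(x)$ is jointly measurable.*

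*Proof.* The function
$$\Gamma(y):=\sup\{Pf:f\in\mathfrak F_\infty,\ f(x_i)=y_i\text{ for }i\le j\}$$
is concave and finite on a symmetric convex set. The origin lies in the relative interior of this set, so $\Gamma$ has a supergradient $w$ there. Thus $Pf-\sum w_if(x_i)\le\Gamma(0)$ on $\mathfrak F_\infty$. By symmetry, $\Gamma(0)\ge q_n>q$. Take the least $r$ for which $\mathfrak F_r$ contains a suitable function, and then the coefficient vector of least norm. ∎

*Proof of (a).* We may assume $q_n>0$. Fix $0<q<q_n$. Let $\Lambda$ be the product of $P$ and Lebesgue measure on $\Omega:=X\times(0,1]$.

We define recursively the *admissible* tuples $(z_1,\dots,z_j)$ of points $z_i=(x_i,y_i)\in\Omega$, for $j\le k$. Each carries times $0=\tau_0<\dots<\tau_j\le1$ and areas $0=\alpha_0<\dots<\alpha_j<q$. The empty tuple is admissible.

Let an admissible tuple of length $j\le n$ be given. Its *path* $(g_s)_{0\le s\le1}$ starts at $g_0=0$, has velocity $\phi_{x_1\dots x_i}$ on $(\tau_i,\tau_{i+1})$ for $i<j$, and has velocity $\phi_{x_1\dots x_j}$ on $(\tau_j,1)$. By convexity $g_s\in\mathfrak F$, and $Pg_1\ge q$.

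For $z=(x,y)\in\Omega$ let $\tau(z)$ be the first $s$ with $g_s(x)=y$, or $\infty$ if there is none. The function
$$A(s):=\Lambda\{\tau\le s\}=P\big(\max_{u\le s}g_u\big)$$
is continuous and nondecreasing, with $A(0)=0$ and $A(1)\ge q$. It follows that
$$\Lambda\{z:\tau(z)\le1,\ A(\tau(z))\le\alpha\}=\alpha,\qquad0\le\alpha\le q.\tag{5}$$
Call $(z_1,\dots,z_{j+1})$ admissible if
$$\tau_{j+1}:=\tau(z_{j+1})\le1\qquad\text{and}\qquad\alpha_j<\alpha_{j+1}:=A(\tau_{j+1})<q.$$
Up to time $\tau_j$ the path agrees with that of the preceding tuple. So $A(\tau_j)=\alpha_j$, and $\tau_{j+1}>\tau_j$ as required. All these objects depend measurably on the points.

The set $G\subset\Omega^k$ of admissible $k$-tuples has three properties.

(i) By (5) and Fubini's theorem, integrating first in $z_k$,
$$\Lambda^k(G)=\operatorname{vol}\{0<\alpha_1<\dots<\alpha_k<q\}=q^k/k!.$$

(ii) The $k!$ sets obtained from $G$ by permuting coordinates are disjoint. Indeed, let $(z_1,\dots,z_k)\in G$ and $i>j+1$. The paths of $(z_1,\dots,z_j)$ and $(z_1,\dots,z_{i-1})$ agree up to time $\tau_{j+1}$, and the latter first meets $z_i$ at time $\tau_i>\tau_{j+1}$. Hence the path of $(z_1,\dots,z_j)$ meets $z_{j+1}$ strictly before any other remaining point. By induction on $j$, the points determine their admissible order.

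(iii) Each tuple in $G$ lies on the graph of
$$g:=\sum_{j=0}^{n}(\tau_{j+1}-\tau_j)\,\phi_{x_1\dots x_j}\in\mathfrak F.$$
At $x_i$ the terms with $j<i$ sum to $y_i$, and the others vanish.

By (i) and (ii), the permuted copies of $G$ fill a set of measure $q^k$. By (iii), the section of this set at $x\in X^k$ lies in $\mathfrak F|_x\cap[0,1]^k$. Thus $q^k\le v_k$. Let $q\uparrow q_n$. ∎

*Proof of (b).* Fix $v>v_k^{1/k}$ and put $\lambda:=k/(ev)$. Choose an integer $m\ge\max(\lambda,k)$ and set $L:=(m+1)/\lambda\ge1$. Let $\eta_1,\dots,\eta_{m+1}$ be uniform on $(0,L)$, independent of each other and of the $\xi_i$.

Fix $r$. For $B\subset B':=\{1,\dots,m+1\}$, maximize $Pf$ over $f\in\mathfrak F_r$ subject to
$$f(\xi_i)\le\eta_i,\qquad i\in B.$$
Let $h_B$ be the maximizer with coefficient vector of least norm. Since 0 is feasible, $Ph_B\ge0$. Let $Z_B$ count the $i\in B$ with $h_B(\xi_i)=\eta_i$.

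Any given $k$ of the points $(\xi_i,\eta_i)$ lie on a graph from $\mathfrak F_r$ with probability at most $v_k/L^k$. Hence
$$E\binom{Z_B}k\le\frac{(\lambda v)^k}{k!}=\frac{(k/e)^k}{k!}\le(2\pi k)^{-1/2}<0.3.$$
Since $1_{\{Z>n\}}\le(Z-n)_+\le\binom Zk$ for integers $Z\ge0$, we obtain
$$\Pr\{Z_B>n\}<0.3,\qquad EZ_B\le k.\tag{6}$$

If $h_{B'}(\xi_i)<\eta_i$, then $h_{B'\setminus\{i\}}=h_{B'}$. Otherwise a small step from the coefficient vector of $h_{B'}$ towards that of $h_{B'\setminus\{i\}}$ would remain feasible for $B'$. It would either increase $Pf$, or preserve $Pf$ and decrease the norm.

Consequently, at most $Z_{B'}$ indices satisfy $h_{B'\setminus\{i\}}(\xi_i)>\eta_i$. From now on let $B:=\{1,\dots,m\}$. By exchangeability and (6),
$$L^{-1}E\,P\big((h_B)_+\big)=\Pr\{h_B(\xi_{m+1})>\eta_{m+1}\}\le\frac k{m+1}.$$
So $E\,Ph_B\le k/\lambda=ev$, and $\Pr\{Ph_B>4v\}\le e/4<0.68$. The event
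$$E_r:=\{Z_B\le n,\ Ph_B\le4v\}$$
therefore has probability greater than $0.02$.

Linear programming duality gives multipliers $w_i\ge0$, $i\in B$, which vanish unless $h_B(\xi_i)=\eta_i$, such that
$$Pf-\sum_iw_i(f(\xi_i)-\eta_i)\le Ph_B\qquad\text{for all } f\in\mathfrak F_r.$$
On $E_r$ at most $n$ of them are nonzero and, by symmetry,
$$\Big\|P-\sum_iw_i\delta_{\xi_i}\Big\|_{\mathfrak F_r}+\sum_iw_i\eta_i\le4v.\tag{7}$$

Some outcome belongs to infinitely many $E_r$. For that outcome the weight vectors are bounded by (7), since all $\eta_i>0$. A limit point has at most $n$ nonzero entries and satisfies (7) for every $r$. Hence $q_n^+\le4v$. Let $v\downarrow v_k^{1/k}$. ∎

## § 5. Upper bounds and equal weights

We apply Theorem 4(b) to the absolutely convex hull $\mathfrak G$ of $\mathfrak F\cup\{1\}$, which is again separable. Note that $\mathfrak G|_x$ has volume zero when two coordinates of $x$ coincide.

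The volume estimate follows the method of Gluskin [8]; see also [2]. It uses two classical inequalities.

- Šidák [19]: the standard Gaussian measure of a countable intersection of symmetric slabs is at least the product of their measures.
- Blaschke–Santaló [18]: a symmetric convex body $W\subset\mathbf R^k$ and its polar satisfy $\operatorname{vol}W\cdot\operatorname{vol}W^\circ\le(\operatorname{vol}B_2^k)^2\le(2\pi e/k)^k$.

**LEMMA 5.1.** *Under the hypotheses of Theorem 2, $(\operatorname{vol}\mathfrak G|_x)^{1/k}\le K_ak^{-1/2}J(k)$ for all $x\in X^k$.*

*Proof.* The covering numbers of $\mathfrak F\cup\{1\}$ are at most $2\Phi$. By (2) we may therefore assume $1\in\mathfrak F$. Let the $x_i$ be distinct, and put $T:=\mathfrak F|_x$ and $N_j:=\Phi(2^{-j})$.

Let $T_0:=\{0\}$. For $j\ge1$ let $T_j\subset T$ be a Euclidean $2^{-j}\sqrt k$-net of $T$ with at most $N_j$ points. Subtract from each point of $T_j$ a nearest point of $T_{j-1}$. This gives a set $U_j$ of at most $N_j$ vectors of length at most $2^{1-j}\sqrt k$. Every point of $T$ is a limit of sums $u_1+\dots+u_j$ with $u_i\in U_i$.

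Let $j_0$ be the least $j\ge1$ with $N_j\ge2k$, and put
$$t_j:=4^{j-j_0}\quad(j<j_0),\qquad t_j:=\big(2\log(N_j/k)+2(j-j_0)\big)^{1/2}\quad(j\ge j_0),$$
$$W:=\{z\in[-1,1]^k:\ |\langle z,u\rangle|\le t_j\|u\|_2\text{ for all }u\in U_j,\ j\ge1\}.$$
A standard normal variable $g$ satisfies $\Pr\{|g|\le t\}\ge t/3$ for $0\le t\le1$, and $\Pr\{|g|>t\}\le e^{-t^2/2}$ for $t\ge0$. For $j\ge j_0$ we have $e^{-t_j^2/2}=(k/N_j)e^{j_0-j}\le1/2$. For $j<j_0$ the growth condition gives $N_j\le2k\,2^{-a(j_0-1-j)}$. By Šidák's inequality, the Gaussian measure $\gamma(W)$ satisfies
$$-\log\gamma(W)\le k\log3+2k\sum_{j<j_0}2^{-a(j_0-1-j)}\log(3\cdot4^{j_0-j})+2k\sum_{j\ge j_0}e^{j_0-j}\le K_ak.$$
Hence $\operatorname{vol}W\ge e^{-K_ak}$, and the Blaschke–Santaló inequality gives $(\operatorname{vol}W^\circ)^{1/k}\le K_a/k$.

Summing over the vectors $u_j$ shows that $\mathfrak G|_x\subset hW^\circ$, where
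$$h:=\sqrt k\sum_{j\ge1}2^{1-j}\min(t_j,\sqrt k)\le K\sqrt k\Big(2^{-j_0}+\sum_{j\ge j_0}2^{-j}\min\{k,\log(N_j/k)\}^{1/2}\Big).$$
The last sum is at most $2J(k)$, and its first term is at least $2^{-j_0}(\log2)^{1/2}$. So $h\le K\sqrt k\,J(k)$, which proves the lemma. ∎

**LEMMA 5.2.** *Let $A,b>0$. Suppose that $k\,q_k^+(\mathfrak G,Q)<A(k/n)^b$ for $1\le k\le n$ and all probability measures $Q$. Then $n^{1/2}D_n(\mathfrak F,P)\le4A/(1-2^{-b})$.*

*Proof.* Suppose that $\mu\ge0$ and $\|Q-\mu\|_{\mathfrak G}\le\varepsilon$. Then $|\mu(X)-1|\le\varepsilon$. Normalizing $\mu$, or replacing it by a point mass if $\mu=0$, gives a probability measure with error at most $2\varepsilon$.

Put $\Delta(0):=0$ and
$$\Delta(m):=\sup_Q\inf_{x\in X^m}\Big\|mQ-\sum_{i\le m}\delta_{x_i}\Big\|_{\mathfrak G}.$$
For $1\le m\le n$ let $k:=\lceil m/2\rceil$. Given $Q$, there is a probability measure $\mu=\sum_{i\le k}w_i\delta_{x_i}$ with $m\|Q-\mu\|_{\mathfrak G}\le4A(m/n)^b$. Take $\lfloor mw_i\rfloor$ copies of each $x_i$. What remains of $m\mu$ is a nonnegative measure of integer mass $m'\le k-1<m/2$. Therefore
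$$\Delta(m)\le4A(m/n)^b+\max_{m'<m/2}\Delta(m').$$
Induction gives $\Delta(m)\le4A(m/n)^b/(1-2^{-b})$. Finally, $n^{1/2}D_n\le\Delta(n)$. ∎

*Proof of Theorem 2.* The function $t^{-1/2}J(t)$ is nonincreasing. Theorem 4(b) and Lemma 5.1 therefore give
$$q_k^+(\mathfrak G,Q)\le K_ak^{-1/2}J(k)$$
for all $k$ and $Q$. This proves the first assertion. For $k\le n$, (2) now yields
$$k\,q_k^+(\mathfrak G,Q)\le K_an^{1/2}J(n)\,(k/n)^{1/2-1/a}.$$
If $a>2$, apply Lemma 5.2 with $b=1/2-1/a$. ∎

*Proof of Corollary 6.* Since $\mathfrak F$ is convex, each member of $\mathfrak G$ has the form $sf-tg+u$, where $f,g\in\mathfrak F$, $s,t\ge0$, and $s+t+|u|\le1$. On $k$ distinct points, replace $f$ and $g$ by members of a $\delta$-net, and round $s,t,u$ towards zero to multiples of $\delta$. This covers $\mathfrak G$ by at most $N(\delta,\mathfrak F)^2(3/\delta)^3$ balls of radius $4\delta$ in $L^1(P_k)$. Thus, for every $Q$,
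$$v_k(\mathfrak G,Q)\le\exp(2C\delta^{-p})(3/\delta)^3(8e\delta)^k.$$
With $\delta=k^{-1/p}$ we obtain $v_k(\mathfrak G,Q)^{1/k}\le K_{C,p}k^{-1/p}$. By Theorem 4(b), $k\,q_k^+(\mathfrak G,Q)\le K_{C,p}k^{1-1/p}$. Apply Lemma 5.2 with $b=1-1/p$. ∎
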